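# An Elementary Proof of the Convergence Rate of Wavelet Estimators in Functional Coefficient Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the rate stated by Montoril, Morettin and Chiann for wavelet generalized least squares in functional coefficient regression. Their mixing condition and their whole range of resolution levels are kept, and no coupling or Bernstein inequality is used. Read literally, their theorem is false for two reasons, which we show by examples: the errors need an exogeneity condition, and rare ill-conditioned samples can make the expected loss infinite. Under such a condition, and the usual conventions on the basis, we prove their bound in probability for the original estimator. We prove it in expectation when singular or very large fits are replaced by zero, which happens with vanishing probability.

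**Keywords:** Functional coefficients, wavelets, strong mixing, smallest eigenvalue.

## 1 Introduction

This work concerns the rate at which wavelet least squares recovers the coefficients of a functional coefficient regression (FCR) model. We observe $n$ consecutive terms of a strictly stationary process $\{Y_t,U_t,X_t\}$ in $\mathbb R\times\mathbb R\times\mathbb R^d$, with $\mathbb EY_t^2<\infty$ and

$$Y_t=\sum_{i=1}^d f_i(U_t)X_{ti}+\epsilon_t,\qquad \mathbb E(\epsilon_t\mid X_t,U_t)=0. \tag{1}$$

Huang and Shen (2004) obtained rates for spline estimators of the $f_i$. Theorem 1 of the note of Montoril, Morettin and Chiann (n.d.), called MMC below, states the analogue for wavelets and correlated errors; see also Montoril et al. (2014, 2018).

The difficulty is to show that the design matrix is well conditioned under polynomial $\alpha$-mixing, when it has about $n^r$ columns for an arbitrary $r<1$. The usual route is a two-sided comparison of empirical and theoretical norms, based on a Bernstein inequality for mixing sequences. We bound only the smallest eigenvalue, and a linear recursion suffices for that.

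## 2 Estimation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the $L_2$ norm and $\preceq$ for the semidefinite order. The positive constants $c$ and $C$ do not depend on $n$.

The function $f_i$ is expanded in the father wavelets $\phi_{ik}=2^{J_i/2}\varphi_{(i)}(2^{J_i}\cdot-k)$, relabelled so that $k=1,\dots,r_i$. Let $f_i^{J_i}=\sum_k\beta_{ik}\phi_{ik}$ be its orthogonal projection on their span, and put

$$\rho_i=\|f_i-f_i^{J_i}\|_2,\qquad N=\sum_i r_i,\qquad K=\sum_i2^{J_i},\qquad R_n=\sum_{i=1}^d\Big(\frac{2^{J_i}}n+\rho_i^2\Big).$$

Let $Z_t=(\phi_{ik}(U_t)X_{ti})_{i,k}\in\mathbb R^N$, and let $\mathbb X$ have rows $Z_1^\top,\dots,Z_n^\top$. With $\Sigma$ the known covariance matrix of $\epsilon=(\epsilon_1,\dots,\epsilon_n)^\top$, the estimator of MMC is

$$\hat\beta=(\mathbb X^\top\Sigma^{-1}\mathbb X)^{-1}\mathbb X^\top\Sigma^{-1}Y,\qquad \hat f_i=\sum_k\hat\beta_{ik}\phi_{ik}. \tag{2}$$

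We say that the fit is *discarded* if the inverse does not exist or $|\hat\beta|>\log n$. Let $\bar\beta$ and $\bar f_i$ be zero in that case, and equal to $\hat\beta$ and $\hat f_i$ otherwise.

**Assumptions.** The following are those of MMC, with $\mathcal C$ a compact interval.

(O0) $cI\preceq\Sigma\preceq CI$;

(O1) $U_t$ has a density lying between $c$ and $C$ on $\mathcal C$;

(O2) $cI\preceq\mathbb E(X_tX_t^\top\mid U_t=u)\preceq CI$ for $u\in\mathcal C$;

(O3) $2^{J_i}\asymp n^r$ for every $i$, where $0<r<1$;

(O4) the strong mixing coefficients of $\{Y_t,U_t,X_t\}$ satisfy $\alpha(q)\le Cq^{-\kappa}$, where $\kappa>(2+r)/(1-r)$;

(O5) $\mathbb E|X_t|^m<\infty$ for a large enough $m$.

Here $\alpha(q)$ is the supremum of $|\mathbb P(F\cap G)-\mathbb P(F)\mathbb P(G)|$ over events $F$ determined by times $\le0$ and $G$ by times $\ge q$. In (O5) it is enough that

$$m>2+\frac{2r}{1-r-(2+r)/\kappa}. \tag{3}$$

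MMC do not say how the basis is related to $\mathcal C$, or how the errors are related to regressors at other times. We make both explicit. Let $\Sigma=LL^\top$ be the Cholesky factorization, with $L$ lower triangular. Put $\xi=L^{-1}\epsilon$ and $\mathcal D_t=\sigma(X_s,U_s:1\le s\le t)$.

(B) The $f_i\in L_2$ and the $\phi_{ik}$ vanish outside $\mathcal C$. Moreover, $r_i\le C2^{J_i}$ and, uniformly in $v$ and $u$,

$$\Big\|\sum_kv_k\phi_{ik}\Big\|_2^2\asymp|v|^2,\qquad \sum_k\phi_{ik}(u)^2\le C2^{J_i}.$$

(E) $\mathbb E(\xi_t^2\mid\mathcal D_t)\le C$ for all $t$, and $\mathbb E(\xi_s\xi_t\mid\mathcal D_t)=0$ for $s<t$.

Once $\mathcal C$ contains the supports, (B) is automatic for bounded, compactly supported father wavelets, such as Daublets and Symmlets. It also holds for their periodized versions on $\mathcal C=[0,1]$. Boundedness is removed in Section 4.

Condition (E) holds if $\mathbb E(\epsilon\epsilon^\top\mid\mathcal D_n)=\Sigma$, which is the usual meaning of $\Sigma$ in generalized least squares. In particular, it holds for errors independent of the regressors. It also holds if $\epsilon_t$ has mean zero and bounded variance given $\mathcal D_t$ and the earlier errors, as in functional autoregressions.

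**Theorem 1** *Assume (O0)–(O5), (B) and (E). There are $c,C,\eta>0$ such that, for all large $n$, the event $\Omega_n=\{\mathbb X^\top\mathbb X\succeq cnI\}$ satisfies $\mathbb P(\Omega_n^c)\le Cn^{r-1-\eta}$, and*

$$\sum_{i=1}^d\mathbb E\big(\|\hat f_i-f_i\|_2^2\,1_{\Omega_n}\big)\le CR_n,\qquad \sum_{i=1}^d\mathbb E\|\bar f_i-f_i\|_2^2\le CR_n. \tag{4}$$

*The probability that the fit is discarded tends to zero, and $\sum_i\|\hat f_i-f_i\|_2^2=O_p(R_n)$. If every $\rho_i=o(1)$, both sums in (4) tend to zero.*

MMC print the bound for $\sum_i\mathbb E\|\hat f_i-f_i\|_2^2$, with no indicator and without (E). We do not prove that literal statement, because it fails on both counts.

**Proposition 1** *(a) There is a model satisfying (O0)–(O5), (B) and (E) in which $\mathbb E\|\hat f_1-f_1\|_2^2=\infty$ for all large $n$, however $\hat f_1$ is defined on singular samples.*

*(b) There is a model satisfying (O0)–(O5) and (B), with $d=1$ and $\rho_1=0$, in which $\|\hat f_1-f_1\|_2$ does not tend to zero in probability.*

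## 3 Proofs

### 3.1 The smallest eigenvalue

As in Ahlswede and Winter (2002), we detect a small eigenvalue of $S$ through $\operatorname{tr}e^{-S}$. The first lemma takes the place of the Golden–Thompson inequality in their method. Its proof uses the two-eigenbasis device behind Klein's inequality (compare Mackey et al., 2014).

**Lemma 1** *If $S$ and $A$ are symmetric and $0\preceq A\preceq I$, then*

$$\operatorname{tr}e^{-S-A}\le\operatorname{tr}e^{-S}-\tfrac13\operatorname{tr}(Ae^{-S}).$$

*Proof.* For real $s,t$ and $h=t-s$, Taylor's formula and convexity give

$$2(e^{-s}-e^{-t})\ge2he^{-s}-h^2(e^{-s}+e^{-t}),\qquad e^{-s}-e^{-t}\ge he^{-t}.$$

Their sum is

$$3(e^{-s}-e^{-t})\ge he^{-s}+(h-h^2)(e^{-s}+e^{-t}). \tag{5}$$

Take orthonormal eigenbases with $Su_j=s_ju_j$ and $(S+A)v_k=t_kv_k$, and let $w_{jk}=(u_j^\top v_k)^2$. We have $(t_k-s_j)u_j^\top v_k=u_j^\top Av_k$. Hence, for $l=0,1,2$,

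$$\sum_kw_{jk}(t_k-s_j)^l=u_j^\top A^lu_j,\qquad \sum_jw_{jk}(t_k-s_j)^l=v_k^\top A^lv_k.$$

Summing (5) at the points $(s_j,t_k)$ with weights $w_{jk}$ therefore gives

$$3(\operatorname{tr}e^{-S}-\operatorname{tr}e^{-S-A})\ge\operatorname{tr}(Ae^{-S})+\operatorname{tr}\big\{(A-A^2)(e^{-S}+e^{-S-A})\big\}.$$

The last term is nonnegative, since $A-A^2\succeq0$. ∎

Mixing is used only in the next lemma. Removing one term at a time, at the cost of one covariance, is an idea of Volkonskii and Rozanov (1959). A scalar recursion of the same form, for unions of events, appears in Panraksa (2026, Theorem 3.3).

**Lemma 2** *Let $A_t$, $1\le t\le n$, be symmetric $N\times N$ matrices, with $A_t$ a function of $(X_t,U_t)$. Suppose that $0\preceq A_t\preceq I$ and $\mathbb EA_t\succeq3\delta I$, where $\delta>0$. For every integer $1\le q\le n$ and every $x>0$,*

$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_{t=1}^nA_t\Big)<qx\Big\}\le e^x\big\{qNe^{-\delta\lfloor n/q\rfloor}+2nN^2\alpha(q)\big\}.$$

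*Proof.* Fix a residue class modulo $q$ in $\{1,\dots,n\}$. Let $S_k$ be the sum of its first $k$ matrices, let $A$ be the next one, and put $y_k=\mathbb E\operatorname{tr}e^{-S_k}$.

Each entry $\zeta$ of $A$ or of $e^{-S_k}$ lies in $[-1,1]$, so $\zeta=-1+\int_{-1}^11\{\zeta>z\}\,dz$. The covariance of an entry of $A$ with an entry of $e^{-S_k}$ is thus an integral over $[-1,1]^2$ of covariances of indicators. Its absolute value is at most $4\alpha(q)$ (this is the inequality of Ibragimov, 1962). Summing over the $N^2$ entries,

$$\mathbb E\operatorname{tr}(Ae^{-S_k})\ge\operatorname{tr}(\mathbb EA\;\mathbb Ee^{-S_k})-4N^2\alpha(q)\ge3\delta y_k-4N^2\alpha(q).$$

Lemma 1 now yields

$$y_{k+1}\le(1-\delta)y_k+2N^2\alpha(q).$$

Since $y_0=N$ and $\delta\le1/3$, we get $y_k\le Ne^{-\delta k}+2kN^2\alpha(q)$. By Markov's inequality,

$$\mathbb P\{\lambda_{\min}(S_k)<x\}\le e^x\{Ne^{-\delta k}+2kN^2\alpha(q)\}.$$

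If $\lambda_{\min}(\sum_tA_t)<qx$, the sum over some class has an eigenvalue below $x$. The sizes of the $q$ classes are at least $\lfloor n/q\rfloor$ and add up to $n$, so a union bound finishes the proof. ∎

We turn to the design. Let $g_1,\dots,g_d\in L_2$ vanish outside $\mathcal C$. Conditioning on $U_t$ and using (O1) and (O2),

$$\mathbb E\Big(\sum_ig_i(U_t)X_{ti}\Big)^2\asymp\sum_i\|g_i\|_2^2. \tag{6}$$

Together with (B) and (O3), this gives, for a constant $a>0$,

$$aI\preceq\mathbb EZ_tZ_t^\top\preceq CI,\qquad |Z_t|^2\le CK|X_t|^2,\qquad N\le CK\asymp n^r. \tag{7}$$

**Lemma 3** *Under (O1)–(O5) and (B), there are $c,C,\eta>0$ such that $\mathbb P(\Omega_n^c)\le Cn^{r-1-\eta}$ for all large $n$.*

*Proof.* By (O4) and (3), we can fix $\eta\in(0,1/2]$ so small that $\gamma=(2+r+2\eta)/\kappa$ satisfies $(m/2-1)(1-r-\gamma)>r$. Put

$$q=\lceil n^\gamma\rceil,\qquad \theta=\frac{36\,q\log n}{an},\qquad A_t=\theta Z_tZ_t^\top\,1\{\theta|Z_t|^2\le1\}.$$

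Then $0\preceq A_t\preceq I$. The truncation is negligible, because (7) and (O5) give

$$\mathbb E\big(|Z_t|^2\,1\{\theta|Z_t|^2>1\}\big)\le\theta^{m/2-1}\mathbb E|Z_t|^m\le Cn^r(n^{r+\gamma-1}\log n)^{m/2-1}\to0.$$

Hence $\mathbb EA_t\succeq(a\theta/2)I$ for large $n$.

Apply Lemma 2 with $\delta=a\theta/6$ and $x=\eta\log n$. We have $\delta\lfloor n/q\rfloor\ge3\log n$, $\theta\,\mathbb X^\top\mathbb X\succeq\sum_tA_t$ and $qx/\theta=a\eta n/36$. Thus, with $c=a\eta/36$,

$$\mathbb P(\Omega_n^c)\le Cn^\eta\big(n^{r-2}+n^{1+2r-\kappa\gamma}\big)\le Cn^{r-1-\eta}.\qquad∎$$

### 3.2 Proof of Theorem 1

Write $Y=\mathbb X\beta+b+\epsilon$, where $b_t=\sum_i(f_i-f_i^{J_i})(U_t)X_{ti}$. Put $W=L^{-1}\mathbb X$ and $H=W^\top W$. On $\Omega_n$, (O0) gives $\|H^{-1}W^\top\|^2=\|H^{-1}\|\le C/n$. By (2), $\hat\beta-\beta=H^{-1}W^\top(L^{-1}b+\xi)$, so

$$|\hat\beta-\beta|^2\,1_{\Omega_n}\le\frac Cn|b|^2+\frac C{n^2}|W^\top\xi|^2.$$

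By (6), $\mathbb E|b|^2\le Cn\sum_i\rho_i^2$.

Since $L^{-1}$ is lower triangular, the $t$-th row $W_t^\top$ of $W$ is $\mathcal D_t$-measurable. By (E), the vectors $W_t\xi_t$ are square integrable and mutually orthogonal in $L_2(\mathbb P)$, and

$$\mathbb E|W^\top\xi|^2=\sum_t\mathbb E|W_t\xi_t|^2\le C\,\mathbb E\operatorname{tr}H\le Cn\operatorname{tr}\mathbb EZ_1Z_1^\top\le CnK. \tag{8}$$

Therefore

$$\mathbb E\big(|\hat\beta-\beta|^2\,1_{\Omega_n}\big)\le CR_n. \tag{9}$$

By Pythagoras' theorem and (B),

$$\sum_i\|\hat f_i-f_i\|_2^2\le C|\hat\beta-\beta|^2+\sum_i\rho_i^2,$$

and likewise for $\bar f_i$ and $\bar\beta$. This proves the first bound in (4). The $O_p$ statement follows from Markov's inequality and Lemma 3.

For the second bound, note that $|\beta|^2\le C\sum_i\|f_i\|_2^2$, so $|\beta|\le\frac12\log n$ for large $n$. If the fit is discarded on $\Omega_n$, then

$$|\hat\beta-\beta|>\tfrac12\log n\ge|\beta|=|\bar\beta-\beta|. \tag{10}$$

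Thus $|\bar\beta-\beta|\le|\hat\beta-\beta|$ throughout $\Omega_n$, while $|\bar\beta-\beta|\le2\log n$ always. By (9), Lemma 3 and $R_n\ge cn^{r-1}$,

$$\mathbb E|\bar\beta-\beta|^2\le CR_n+Cn^{r-1-\eta}\log^2n\le CR_n.$$

Finally, (9) and (10) bound the probability of discarding by $\mathbb P(\Omega_n^c)+CR_n/\log^2n$. This tends to zero, since $\rho_i\le\|f_i\|_2$ keeps $R_n$ bounded. ∎

### 3.3 Proof of Proposition 1

In both examples $d=1$, $\mathcal C=[0,1]$ and $f_1=1_{[0,1]}$. We use the Haar basis with $N=2^{J_1}\asymp n^r$ cells, so $\rho_1=0$. The $U_t$ are iid uniform on $[0,1]$ and independent of the process $\{X_t,\epsilon_t\}$.

(a) Let all the $X_t$ and $\epsilon_t$ be independent $N(0,1)$ variables. Every assumption holds, with $\Sigma=I$. Consider the event that the first cell contains only $U_1$ and no cell is empty. It depends only on the $U_t$, and has positive probability when $2\le N\le n$. On this event (2) is well defined, and $\hat f_1-f_1=\epsilon_1/X_1$ on the first cell. This ratio is a Cauchy variable independent of the event, so the expected loss is infinite.

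(b) Take $r<1/2$ and iid $N(0,1)$ variables $e_t$. Let $\epsilon_t=\frac12\epsilon_{t-1}+e_t$ be stationary, and put $X_t=e_{t+1}$. Then (1) holds, because $\epsilon_t$ is independent of $(X_t,U_t)$. A stationary Gaussian AR(1) process mixes geometrically, and its spectral density is bounded above and away from zero. So (O0)–(O5) hold.

The vector $x=(X_1,\dots,X_n)^\top$ lies in the column space of $\mathbb X$. On $\Omega_n$, the normal equations therefore give

$$x^\top\Sigma^{-1}\mathbb X(\hat\beta-\beta)=x^\top\Sigma^{-1}\epsilon=\tfrac34X_1\epsilon_1+\sum_{t=2}^n\big(e_{t+1}-\tfrac12e_t\big)e_t=-\tfrac n2+o_p(n).$$

The matrix $\mathbb X^\top\mathbb X$ is diagonal, and each diagonal entry has mean $n$ and variance at most $3nN$. Hence $\mathbb P(\|\mathbb X\|^2>2n)\le3N^2/n\to0$. Also $|x|^2/n\to1$, and $\mathbb P(\Omega_n)\to1$ by Lemma 3.

With probability tending to one, the left side above is thus at most $Cn|\hat\beta-\beta|$ in absolute value. It follows that $\|\hat f_1-f_1\|_2=|\hat\beta-\beta|\ge c$ with probability tending to one. ∎

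## 4 Remarks

**Comparison with earlier proofs.** The method of Huang and Shen (2004) controls the Gram matrix entry by entry and from both sides. It relies on the local structure of the basis and on exponential inequalities for mixing sequences, such as those of Bosq (1998), which are themselves proved by coupling. The note of MMC contains no proof. We did not have the full texts of Huang and Shen (2004) or Montoril et al. (2014, 2018) at hand, so our comparison is with this method rather than with its details in those papers.

Shorter arguments are known under stronger restrictions on the dependence. Cohen et al. (2013) apply a matrix Chernoff bound to independent data. Chen and Christensen (2015) extend the matrix Bernstein inequality of Tropp (2012) to absolutely regular data. Neither covers (O4). Lemmas 1–3 do, and use only the spectral theorem, Taylor's formula and Markov's inequality.

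The simplification lies in those lemmas. The decomposition in Section 3.2 is standard, as in the two papers just mentioned, and discarding a fit of large norm follows Baraud (2002). That the lower tail is easier than two-sided concentration, and is enough for least squares, is a theme of Oliveira (2016).

**Unbounded father wavelets.** Theorem 1 uses the pointwise bound in (B) only through Lemma 3, and that bound can be dropped for compactly supported $\varphi_{(i)}\in L_2$. Let $F=\{u:\sum_{i,k}\phi_{ik}(u)^2>MK\}$. By (O3), each support meets a bounded number of the others. By Markov's inequality, it therefore meets $F$ in measure at most $C/(MK)$.

After rescaling, $\int_F\phi_{ik}^2$ is an integral of $\varphi_{(i)}^2$ over a set of measure at most $C/M$, so it is uniformly small for large $M$. As the supports have bounded overlap, the functions $\phi_{ik}1_{F^c}$ satisfy (B) for a large fixed $M$. Lemma 3 applies to their Gram matrix, which is $\preceq\mathbb X^\top\mathbb X$.

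**Lagged responses with autoregressive errors.** In this case, which MMC simulate, $\mathbb E(\epsilon_t\mid X_t,U_t)$ need not vanish. Our proof does not use that condition, and it uses (E) only in (8).

Keep (O0)–(O5) and (B), with $m\ge4$. Let $\epsilon_t$ be a causal AR($p$) process with centred iid innovations $e_t$ of finite fourth moment. Suppose that $e_t$ is independent of the $\sigma$-field generated by $\mathcal D_t$ and the earlier errors. For $t>p$, $\xi_t$ is a fixed multiple of $e_t$, so (E) holds for those $t$. Each of the first $p$ terms $W_t\xi_t$ has second moment $O(K)$, by (7) and the Cauchy–Schwarz inequality. Hence $\mathbb E|W^\top\xi|^2\le CnK$ again, and Theorem 1 holds. The case of an estimated $\Sigma$ is not treated here.

## Bibliography

Ahlswede, R. and A. Winter (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory 48*, 569–579.

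Baraud, Y. (2002). Model selection for regression on a random design. *ESAIM: Probability and Statistics 6*, 127–146.

Bosq, D. (1998). *Nonparametric Statistics for Stochastic Processes* (2nd ed.). Springer.

Chen, X. and T. M. Christensen (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics 188*, 447–465.

Cohen, A., M. A. Davenport, and D. Leviatan (2013). On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics 13*, 819–834.

Huang, J. Z. and H. Shen (2004). Functional coefficient regression models for non-linear time series: a polynomial spline approach. *Scandinavian Journal of Statistics 31*, 515–534.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications 7*, 349–382.

Mackey, L., M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability 42*, 906–945.

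Montoril, M. H., P. A. Morettin, and C. Chiann (n.d.). Wavelet estimation of functional coefficient regression models. Short note, University of São Paulo.

Montoril, M. H., P. A. Morettin, and C. Chiann (2014). Spline estimation of functional coefficient regression models for time series with correlated errors. *Statistics & Probability Letters 92*, 226–231.

Montoril, M. H., P. A. Morettin, and C. Chiann (2018). Wavelet estimation of functional coefficient regression models. *International Journal of Wavelets, Multiresolution and Information Processing 16*(1), doi:10.1142/S0219691318500042.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields 166*, 1175–1194.

Panraksa, C. (2026). Finite-sample Borel–Cantelli inequalities under mixing conditions. arXiv:2604.23791.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

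Volkonskii, V. A. and Yu. A. Rozanov (1959). Some limit theorems for random functions. I. *Theory of Probability and Its Applications 4*, 178–197.
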